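# A Sharp Square-Summability Criterion for Diagonal Bregman Proximal Methods, with Application to Nonmonotone Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the diagonal inexact Bregman proximal method in $\mathbb R^d$, for a $C^2$ kernel with positive definite Hessian and iterates that stay in a compact subset of its zone. We compare the $i$th and $j$th objectives by how far their sublevel sets are from being nested. If this quantity and the errors made between the two steps are bounded by $\max_{i<k\le j}\omega_k$, with $\sum\omega_k^2<\infty$, then the whole sequence converges for all step sizes. No sequence $\omega$ outside $\ell^2$ gives this guarantee. We then consider penalty parameters $r_k$, not necessarily monotone, with $\sum r_k^{-b}<\infty$ for some $b>0$. The exterior penalty method converges on all semialgebraic convex programs with a nonempty bounded solution set, for all nonsummable step sizes, if and only if $(r_k^{-a})$ has finite 2-variation for every $a>0$.

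## 1. Introduction

Given convex functions $f_0,\dots,f_\ell:\mathbb R^d\to\mathbb R$, consider the program

$$(P):\quad \min\{f_0(x): f_i(x)\le 0,\ i=1,\dots,\ell\}$$

and its linear and quadratic exterior penalties

$$F_r=f_0+r\sum_{i=1}^{\ell}(f_i^+)^q,\qquad q\in\{1,2\}. \tag{1}$$

A diagonal method takes one proximal step on each function of a sequence $(f^k)$, for instance $f^k=F_{r_k}$ [1, 2]. Kabbadj [3] studied such methods with the Bregman distance

$$D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle .$$

His inexact iteration can be written as follows (see [3, formula (61)]):

$$\nabla h(x^{k-1})-\nabla h(x^k)+e^k\in\lambda_k\,\partial_{\varepsilon_k}f^k(x^k). \tag{2}$$

For bounded iterates, he obtains convergence of the values and optimality of cluster points, assuming summable distances between the envelopes of $f^k$ and of a limit function. For (1), he assumes Slater's condition and an increasing sequence $(r_k)$ with $\sum 1/r_k<\infty$.

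We ask how much the data in (2) may fluctuate before convergence of the whole sequence is lost. The published results known to us use conditions of the following kinds:

- summability of $\|e^k\|$ [4, 5] or of $\lambda_k\varepsilon_k$ [6];
- a path of minimizers of finite length, or special structure of the program [7–9];
- a relation between the steps, the penalty parameters and the growth of the penalty [10, 11].

For indicator functions, the exact Euclidean form of (2) is the catching-up scheme of Moreau's sweeping process. Its classical hypothesis is bounded variation [12], and rougher data have been treated for sets with nonempty interior [13].

We prove three results.

1. If a square-summable sequence $\omega$ bounds the fluctuations of the data, another square-summable sequence bounds those of the iterates, which therefore converge (Theorem 1). The steps are arbitrary, and bounded variation is not needed. We assume that $h$ is $C^2$ with positive definite Hessian and that the iterates stay in a compact subset of its zone.
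2. For every $\omega\notin\ell^2$ there is a divergent example in the plane (Proposition 1).
3. Among penalty sequences with $\sum r_k^{-b}<\infty$ for some $b>0$, we characterize those that give convergence on every semialgebraic convex program with a nonempty bounded solution set, for all steps with $\sum\lambda_k=\infty$ (Theorem 3). No constraint qualification is assumed.

Square-summable perturbations of one fixed set can be handled by an elementary quasi-Fejér argument. The difficulty in general is that the data may oscillate slowly and at many scales at once. Our proof combines Young's inequality for Stieltjes sums [14] with the mean-width argument of Manselli and Pucci [15], as developed for self-contracted curves in [16, 17]. The main new step is a packing estimate, of the kind familiar from quantitative rectifiability [18], for the places where Fejér monotonicity fails.

## 2. Preliminary

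Intervals of indices consist of integers, and $\mathbb B$ is the closed unit ball. We write $\Gamma_0(\mathbb R^d)$ for the proper closed convex functions.

**Definition 1.** For a nonnegative sequence $\omega$ and $i<j$, put

$$\omega(i,j)=\max_{i<k\le j}\omega_k .$$

(i) The sequence $\omega$ *controls* $(v^k)$ if $\|v^j-v^i\|\le\omega(i,j)$ for all $i<j$.

(ii) The sequence $(v^k)$ has *finite $p$-variation* if the sums $\sum_n\|v^{k_n}-v^{k_{n-1}}\|^p$ are bounded over all choices $k_0<\dots<k_N$.

**Lemma 1.** *A sequence controlled by some $\omega\in\ell^2$ converges and has finite 2-variation. A sequence of finite $p$-variation, with $1\le p<2$, is controlled by some $\omega\in\ell^2$.*

*Proof.* In the first case the sequence is Cauchy because $\omega_k\to0$, and the sums in (ii) with $p=2$ are at most $\sum\omega_k^2$.

In the second case let $V^p$ bound these sums. For each $\eta\in 2^{\mathbb Z}$, start at the first index and mark an index whenever the sequence is at distance greater than $\eta$ from its value at the preceding mark (or at the start). There are at most $(V/\eta)^p$ marks, and none if $\eta\ge V$. Let $\omega_k$ be four times the largest $\eta$ for which $k$ is marked, and $0$ if there is none.

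If $2\eta<\|v^j-v^i\|\le4\eta$, then $(i,j]$ contains an $\eta$-mark. So $\omega$ controls $(v^k)$. Moreover, $\sum\omega_k^2\le16V^p\sum_{\eta<V}\eta^{2-p}<\infty$. □

The next lemma follows from Young's argument of deleting points [14].

**Lemma 2.** *If $\alpha$ controls $(v^k)$ and $\beta$ controls $(z^k)$ on $[i,j]$, then*

$$\Big|\sum_{i<k\le j}\langle v^k-v^j,z^k-z^{k-1}\rangle\Big|\le4\Big(\sum_{i<k\le j}\alpha_k^2\Big)^{1/2}\Big(\sum_{i<k\le j}\beta_k^2\Big)^{1/2}. \tag{3}$$

*Proof.* By homogeneity, assume that both sums on the right equal $1$. Then $\gamma=\max(\alpha,\beta)$ controls both sequences, and $\sum\gamma_k^2\le2$. Let $\gamma^*_1\ge\gamma_2^*\ge\cdots$ be its decreasing rearrangement.

Deleting an interior index $s$ changes the sum on the left by $\pm\langle v^s-v^{s+1},z^s-z^{s-1}\rangle$, which has modulus at most $\gamma_s\gamma_{s+1}$. The shortened sequences remain controlled if these two weights are replaced by the larger one. The remaining weights thus always form a subfamily of the original ones.

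Suppose that $N\ge2$ weights remain, and put $n=\lfloor N/2\rfloor$. At most $n-1$ of them exceed $\gamma_n^*$. Hence two adjacent weights are at most $\gamma^*_n$, and some deletion costs at most $(\gamma_n^*)^2$. When one weight remains, the sum is zero. The total cost is at most $2\sum(\gamma_n^*)^2\le4$. □

**Definition 2.** The *nesting defect* of two nonempty compact sets is

$$\nu(A,B)=\min\{t\ge0: A\subset B+t\mathbb B\ \text{ or }\ B\subset A+t\mathbb B\}.$$

Let $K$ be compact, and let $f,g\in\Gamma_0(\mathbb R^d)$ have domains meeting $K$. We define $\nu_K(f,g)$ as the supremum of $\nu(A,B)$ over all nonempty sets

$$A=K\cap\{f\le\alpha\},\qquad B=K\cap\{g\le\beta\},\qquad \alpha,\beta\in\mathbb R.$$

We have $\nu_K(f,f)=0$, and multiplying $f$ or $g$ by a positive number does not change $\nu_K(f,g)$. The defect $\nu$ is at most the Hausdorff distance. It does not satisfy the triangle inequality, and the following lemma serves in its place.

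**Lemma 3.** *Let $I=[i_0,i_1]$ with $i_0<i_1$. For $k\in I$, let $A_k$ be compact and $x^k\in A_k$. Suppose that $\omega$ is positive and that $\nu(A_i,A_j)\le\omega(i,j)$ for $i<j$ in $I$. Then there are points $u^k\in A_k$, controlled by $16\omega$, and an index $k^*\in I$ such that*

$$\|u^{k^*}-x^{k^*}\|\le8\omega(i_0,i_1).$$

*Proof.* For $\eta\in2^{\mathbb Z}$, divide $I$ into $\eta$-blocks by cutting just before every $k$ with $\omega_k>\eta$. Within such a block $J$, write $i\to j$ if $A_i\subset A_j+\eta\mathbb B$. This relation is reflexive, and any two indices are related in at least one direction.

We use Landau's observation on tournaments [19]. Let $k(J)$ have the largest number of successors. Every $j\in J$ is reached from $k(J)$ in at most two steps, since otherwise the successors of $j$ would include $j$ and all the successors of $k(J)$. Therefore

$$A_{k(J)}\subset A_j+2\eta\mathbb B\qquad(j\in J). \tag{4}$$

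Choose $\eta_0$ with $\eta_0/2<\omega(i_0,i_1)\le\eta_0$, so that $I$ is an $\eta_0$-block. Put $k^*=k(I)$ and assign the point $x^{k^*}$ to $I$. Suppose that an $\eta$-block $J$ has received a point of $A_{k(J)}$. Assign to each $\eta/2$-block $J'\subset J$ a nearest point to it in $A_{k(J')}$. By (4), the displacement is at most $2\eta$.

After finitely many levels the blocks are singletons, and this defines $u^k$. Each $u^k$ is within $4\eta$ of the point assigned to its $\eta$-block, which gives the bound at $k^*$. If $\eta/2<\omega(i,j)\le\eta$, then $i$ and $j$ share an $\eta$-block, so $\|u^i-u^j\|\le8\eta\le16\omega(i,j)$. □

From now on we make the following assumption.

**(A)** The zone $S\subset\mathbb R^d$ is open and convex, $h\in C^2(S)$, and $\nabla^2h$ is positive definite. The set $K\subset S$ is compact and convex.

Until the end of the proof of Theorem 1, the letters $c$ and $C$ denote positive constants depending only on $h$ and $K$. Put $\Delta=\sqrt{D_h}$. On $K\times K$,

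$$c\|u-x\|\le\Delta(u,x)\le C\|u-x\|.$$

Both partial gradients of $D_h$ are $O(\|u-x\|)$, so $\Delta$ is Lipschitz on $K\times K$. We also use the three-point identity

$$\langle x-u,\nabla h(x)-\nabla h(z)\rangle=D_h(u,x)-D_h(u,z)+D_h(x,z). \tag{5}$$

The last lemma adapts the length estimates of [15–17] to additive errors.

**Lemma 4.** *Let $z^0,\dots,z^N\in K$ and $\gamma_1,\dots,\gamma_N\ge0$, and put $\Gamma(a,b)=\sum_{a<s\le b}\gamma_s$. Suppose that for all $a<l$ there is $u\in K$ with*

$$\|u-z^l\|\le\Gamma(a,l),\qquad \Delta(u,z^b)\le\Delta(u,z^a)+\Gamma(a,b)\quad(a\le b\le l). \tag{6}$$

*Then $\sum_{a<N}\|z^{a+1}-z^a\|\le C(1+\Gamma(0,N))$.*

*Proof.* Taking $b=a+1$ in (6) gives

$$\|z^{a+1}-z^a\|\le C\big(\|z^l-z^a\|+\Gamma(a,l)\big)\qquad(l>a). \tag{7}$$

Let $\Theta\geq 1$ be a large constant. Call $b>a$ *far from $a$* if $\|z^b-z^a\|>\Theta\,\Gamma(a,b)$. Suppose that $b\le l$ are both far from $a$, and take $u$ from (6). By (5),

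$$\langle\nabla h(z^b)-\nabla h(z^a),u-z^a\rangle\ge D_h(z^a,z^b)-\Gamma(a,b)^2-2\Gamma(a,b)\Delta(u,z^a).$$

For large $\Theta$ we have $D_h(z^a,z^b)\ge\Gamma(a,b)^2$. Also $\|u-z^l\|\le\|z^l-z^a\|/\Theta$. Hence

$$\langle\nabla h(z^b)-\nabla h(z^a),z^l-z^a\rangle\ge-\frac C\Theta\|z^b-z^a\|\,\|z^l-z^a\|. \tag{8}$$

Cover $K$ by finitely many small open balls centered in $K$. Fix one of them, $Q$, and equip $\mathbb R^d$ with the inner product $(\cdot,\cdot)$ given by the Hessian of $h$ at its center.

Suppose that $z^a,z^{a+1}\in Q$. Let $W$ be the set of unit vectors in the directions $z^b-z^a$, where $b$ is far from $a$ and $z^b\in Q$. By (8) and uniform continuity of the Hessian, we can fix $\Theta$ and the radii so that

$$(v,v')\ge-\frac1{2d+2}\qquad(v,v'\in W).$$

By Carathéodory's theorem, every point of $\operatorname{conv}W$ has squared norm at least $\frac1{d+1}-\frac1{2d+2}$. Consider its point of least norm. Every unit vector $\xi$ in a cap of fixed radius about the direction of that point satisfies $(\xi,v)\ge c$ for all $v\in W$. If $W$ is empty, take any cap of that radius.

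Let $\Theta'$ be a sufficiently large constant. Treating far and non-far indices separately, and then using (7), we get

$$(\xi,z^b-z^a)+\Theta'\Gamma(a,b)\ge c\|z^{a+1}-z^a\| \tag{9}$$

for all $\xi$ in the cap and all $b>a$ with $z^b\in Q$.

For $a$ up to the last visit to $Q$, define

$$m_a(\xi)=\min\{(\xi,z^b)+\Theta'\Gamma(0,b): b\ge a,\ z^b\in Q\}.$$

This is nondecreasing in $a$, and its total increase is at most $C(1+\Gamma(0,N))$. By (9), $m_{a+1}-m_a\ge c\|z^{a+1}-z^a\|$ on the cap. Integration over the unit sphere bounds the total length of the steps with both ends in $Q$.

Steps contained in none of the balls have length at least a Lebesgue number of the cover. By (7), their initial points $(z^a,\Gamma(0,a))$ are uniformly separated in $K\times[0,\Gamma(0,N)]$. There are therefore at most $C(1+\Gamma(0,N))$ such steps. □

## 3. Convergence of the Diagonal Bregman Proximal Method

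> **Algorithm 1.** Start from $x^0\in S$. At step $k\ge1$, take $f^k\in\Gamma_0(\mathbb R^d)$ and $\lambda_k>0$. Find $x^k\in S$ satisfying (2), with a residual $e^k\in\mathbb R^d$ and a tolerance $\varepsilon_k\ge0$.

Consider a run of length $T\le\infty$. Besides (A), we assume:

**(B)** The iterates $x^k$, $k\ge1$, belong to $K$.

**(C)** There is a nonnegative $\omega\in\ell^2$ such that, for all indices $1\le i<j$ of the run,

$$\nu_K(f^i,f^j)+\|e^{i+1}+\dots+e^j\|+\sqrt{\lambda_j\varepsilon_j}\le\omega(i,j). \tag{10}$$

**Theorem 1.** *Under (A), (B) and (C), the following hold.*

*(a) The sequence $(x^k)_{k\ge1}$ is controlled by a sequence $w$ such that*

$$\sum w_k^2\le C\Big(1+\sum\omega_k^2\Big), \tag{11}$$

*where $C$ depends only on $h$ and $K$.*

*(b) If $T=\infty$, then $(x^k)$ has finite 2-variation and converges to some $\bar x\in K$.*

*(c) Suppose also that $\sum\lambda_k=\infty$. Let $f\in\Gamma_0(\mathbb R^d)$ satisfy $\limsup f^k(u)\le f(u)$ for all $u\in S$, and $f(\bar x)\le\liminf f^k(x^k)$. Then $\bar x$ minimizes $f$ on $S$.*

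*Proof.* It suffices to prove (a) for finite $T$. The infinite case follows by extracting a pointwise convergent subsequence of the controls. Replacing $\omega_k$ by $\omega_k+2^{-k}$, we may assume that $\omega$ is positive.

Put $y^k=\nabla h(x^k)$ and $g^k=y^{k-1}-y^k+e^k$. By (5) and (2), for $u\in S$,

$$D_h(u,x^k)-D_h(u,x^{k-1})\le\langle g^k,u-x^k\rangle+\langle e^k,x^k-u\rangle, \tag{12}$$

$$\langle g^k,u-x^k\rangle\le\lambda_k\big(f^k(u)-f^k(x^k)\big)+\lambda_k\varepsilon_k. \tag{13}$$

Let $A_k=K\cap\{f^k\le f^k(x^k)\}$. A *selection* on an interval is a sequence of points $u^k\in A_k$ controlled by $16\omega$. For a selection, put $\rho_k=\Delta(u^k,x^k)$.

Taking $u=u^k$ in (12) and (13) gives $\rho_k^2\le\Delta(u^k,x^{k-1})^2+C\omega_k\rho_k+\omega_k^2$. Since $\Delta$ is Lipschitz,

$$\rho_k\le\rho_{k-1}+C\omega_k. \tag{14}$$

We shall fix two small constants $0<\zeta\le\theta\le1$, first $\theta$ and then $\zeta$. The constants $c$ and $C$ do not depend on them.

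*Step 1: a control for the iterates.* For $\eta\in2^{\mathbb Z}$, set $t_0=1$. Let $t_{a+1}$ be the first $k\in(t_a,T]$, if there is one, such that

$$\|x^k-x^{t_a}\|>\eta\quad\text{or}\quad\omega_k>\zeta\eta. \tag{15}$$

Call $t_1,\dots,t_{N_\eta}$ the $\eta$-*cuts*. Call the intervals $[t_a,t_{a+1})$, $0\le a<N_\eta$, the $\eta$-*cells*. Cells of different scales are regarded as distinct.

Let $w_k$ be four times the largest $\eta$ for which $k$ is an $\eta$-cut. As in Lemma 1, $w$ controls $(x^k)$. Moreover,

$$\omega_k\le\zeta w_k,\qquad \sum w_k^2\le16Z,\qquad Z:=\sum_\eta\eta^2N_\eta. \tag{16}$$

The sum $Z$ is finite, because $N_\eta\le T$ and $N_\eta=0$ for large $\eta$. For a set $E$ of indices, put

$$Y(E)=\zeta\sum_{k\in E}w_k^2,\qquad\text{with }w_1=0.$$

We claim that every selection on $[i,j]$ satisfies

$$\rho_j^2\le D_h(u^j,x^i)+C\omega(i,j)\rho_j+CY((i,j]). \tag{17}$$

Indeed, (13) gives $\langle g^k,u^k-x^k\rangle\le\omega_k^2$. For $u=u^j$, the right side of (12) is therefore at most

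$$\langle g^k,u^j-u^k\rangle+\langle e^k,x^k-x^j\rangle+\langle e^k,x^j-u^j\rangle+\omega_k^2 .$$

The selection is controlled by $16\zeta w$. The partial sums of $g^k$ are controlled by $Cw$, and those of $e^k$ by $\zeta w$. Sum over $(i,j]$ and apply Lemma 2 to the first two terms. This proves (17).

*Step 2: counting the cuts.* Call an $\eta$-cell *bad* if it carries a selection with $\rho_j-\rho_i>\theta\eta$ for two of its indices $i<j$. Let $B_\eta$ be the number of bad $\eta$-cells. On any $\eta$-cell, every selection has $|\rho_j-\rho_i|\le C\eta$, since $\Delta$ is Lipschitz.

Fix $\eta$. Put $z^a=x^{t_a}$ and

$$\gamma'_{a+1}=\theta\eta+\omega_{t_{a+1}}+\eta\,\mathbf 1_{\{[t_a,t_{a+1})\text{ is bad}\}} .$$

Then $\omega(t_a,t_{a+1})\le\gamma'_{a+1}$. By (14), every selection on $[t_a,t_{a+1}]$ satisfies

$$\rho_{t_{a+1}}\le\rho_i+C\gamma'_{a+1}\qquad(t_a\le i\le t_{a+1}). \tag{18}$$

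Given $a<l$, take the selection on $[t_a,t_l]$ supplied by Lemma 3, and let $u=u^{t_a}$. For $a\le b\le l$, both $\|u^{t_b}-u\|$ and $\rho_{t_b}-\rho_{t_a}$ are at most $C\sum_{a<s\le b}\gamma'_s$. Iterating (18) from the index $k^*$ also gives $\rho_{t_l}\le C\sum_{a<s\le l}\gamma'_s$. Thus (6) holds with $\gamma_s=C\gamma'_s$.

Let $\Omega_\eta$ be the sum of those $\omega_k$ that exceed $\zeta\eta$. At most $\Omega_\eta/(\zeta\eta)$ cuts satisfy the second condition in (15). Each of the other cuts contributes more than $\eta$ to the length of $(z^a)$. By Lemma 4,

$$\eta N_\eta\le\zeta^{-1}\Omega_\eta+C\big(1+\theta\eta N_\eta+\Omega_\eta+\eta B_\eta\big).$$

Fix $\theta$ so that $C\theta\le1/2$ in this inequality. If $\eta\ge\operatorname{diam}K$, we simply have $\eta N_\eta\le\zeta^{-1}\Omega_\eta$. Multiply by $\eta$ and sum over all scales. Since $\sum_\eta\eta\Omega_\eta\le2\zeta^{-1}\sum\omega_k^2$, we obtain

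$$Z\le C\Big(1+\zeta^{-2}\sum\omega_k^2+\sum_\eta\eta^2B_\eta\Big). \tag{19}$$

*Step 3: packing the bad cells.* We show that, for all sufficiently small $\zeta$,

$$\sum_\eta\eta^2B_\eta\le C_\theta\,Y([1,T]), \tag{20}$$

where $C_\theta$ does not depend on $\zeta$.

For each bad cell $I$, of scale $\eta_I$, fix a selection and indices $i_I<j_I$ showing that it is bad. Let $i'$ be the last index in $[i_I,j_I)$ with $\rho_{i'}\le\rho_{i_I}+\theta\eta_I/2$. Put $E_I=(i',j_I]$. Then

$$\rho_t>\rho_{i_I}+\theta\eta_I/2\qquad(t\in E_I). \tag{21}$$

Also, by (17),

$$\theta\eta_I/2<\rho_{j_I}-\rho_{i'}\le C\zeta\eta_I+C\sqrt{Y(E_I)}.$$

For small $\zeta$, it follows that

$$\eta_I^2\le C\theta^{-2}Y(E_I). \tag{22}$$

Let $\kappa\in(0,1)$ be a small constant multiple of $\theta^2$, specified below. There are no cells at very large scales, so we can examine the bad cells in decreasing order of scale. A bad cell $J$ is *attached* to a previously chosen *principal* cell $I$ if the following three conditions hold:

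- $\eta_J\le\kappa\eta_I$;
- $J$ meets $E_I$;
- either $J\not\subset E_I$ or $Y(J)>\kappa\eta_I\eta_J$.

If there is no such $I$, then $J$ is declared principal.

At a given scale the cells are disjoint intervals, so at most two of them meet $E_I$ without being contained in it. Consequently, by (22),

$$\eta_I^2+\sum_{J\text{ attached to }I}\eta_J^2\le\eta_I^2+\sum_{\eta\le\kappa\eta_I}\Big(2\eta^2+\frac{\eta}{\kappa\eta_I}Y(E_I)\Big)\le C_\theta Y(E_I).$$

To prove (20), it remains to show that each index $t$ belongs to $E_I$ for at most $C_\theta$ principal cells $I$.

Fix $t$. For each such $I$, use its selection to define

$$p_I=\frac{x^t-u^t}{\rho_t},\qquad b_I=\frac{y^t-y^{i_I}}{\eta_I}.$$

Both vectors have norm at most $C$. For small $\zeta$, (21) gives $\Delta(u^t,x^{i_I})\le\rho_t-\theta\eta_I/4$. Hence, by (5),

$$\langle p_I,b_I\rangle\ge\frac{\rho_t^2-\Delta(u^t,x^{i_I})^2}{\rho_t\eta_I}\ge\frac\theta4. \tag{23}$$

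Let $J$ be another principal cell with $t\in E_J$ and $\eta_J\le\kappa\eta_I$. Since $J$ is not attached to $I$, we have $J\subset E_I$ and $Y(J)\le\kappa\eta_I\eta_J$. Apply (5) and (17) on $[i_J,t]$, still with the selection of $I$:

$$\begin{aligned}\rho_t\eta_J\langle p_I,b_J\rangle&=\rho_t^2-D_h(u^t,x^{i_J})+D_h(x^t,x^{i_J})\\&\le C\big(\zeta\eta_J\rho_t+Y(J)+\eta_J^2\big).\end{aligned}$$

Since $\rho_t\ge\theta\eta_I/2$, we get

$$\langle p_I,b_J\rangle\le C\zeta+C\kappa/\theta\le\theta/8, \tag{24}$$

provided that $\kappa/\theta^2$ and $\zeta/\theta$ are small enough.

By (23) and (24), $\|b_I-b_J\|\ge c\theta$. A bounded subset of $\mathbb R^d$ contains at most $C\theta^{-d}$ points with this separation. At most one cell of each scale contains $t$. Finally, the scales split into $\lceil\log_2(1/\kappa)\rceil$ classes, within each of which distinct scales differ by a factor of at least $1/\kappa$. This proves the bound on the overlap, and hence (20).

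*Step 4: conclusion.* By (16), $Y([1,T])\le16\zeta Z$. For a sufficiently small fixed $\zeta$, inequalities (19) and (20) give

$$Z\le C\Big(1+\zeta^{-2}\sum\omega_k^2\Big)+\frac Z2 .$$

This proves (a), and (b) follows from Lemma 1.

For (c), suppose that $f(u)<f(\bar x)$ for some $u\in S$. Then $f^k(x^k)-f^k(u)$ is bounded below by a positive number for all $k$ beyond some $i$. By (12) and (13),

$$\sum_{i<k\le j}\lambda_k\big(f^k(x^k)-f^k(u)\big)\le D_h(u,x^i)+\sum_{i<k\le j}\langle e^k,x^k-u\rangle+\sum\omega_k^2 .$$

The right side is bounded in $j$, by (a) and Lemma 2. This contradicts $\sum\lambda_k=\infty$. □

Square summability is necessary for each individual sequence $\omega$.

**Proposition 1.** *Let $\omega\notin\ell^2$ be nonnegative. Take $h=\frac12\|\cdot\|^2$, $K=[0,1]^2$, $e^k=0$ and $\varepsilon_k=0$. There are segments $L_k\subset K$, convergent in the Hausdorff distance, whose indicator functions satisfy (10) and for which Algorithm 1 diverges from a suitable starting point, whatever the step sizes.*

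*Proof.* After decreasing $\omega$, we may assume that $\omega_k\le1$ and $\omega_k\to0$, while still $\omega\notin\ell^2$. Let $L_k$ join $(0,\alpha_k)$ to $(1,\beta_k)$, with $\alpha_1=\beta_1=0$, and take $x^0=0$.

At a step $k\ge2$ with $\omega_k>0$, choose $n$ with $\omega_k/4<2^{-n}\le\omega_k/2$, and flip the $n$th binary digit of one of the two heights. If $\omega_k=0$, change nothing. Between steps $i$ and $j$, only digits of value at most $\omega(i,j)/2$ change. The Hausdorff distance between $L_i$ and $L_j$ is therefore at most $\omega(i,j)$. This gives (10) and the convergence of the segments.

The point $x^k$ is the projection of $x^{k-1}$ on $L_k$. While one endpoint $P$ stays fixed, consecutive segments meet at $P$ at an angle between $\omega_k/8$ and $1/2$. Thus

$$\|x^k-P\|\le\cos(\omega_k/8)\,\|x^{k-1}-P\|.$$

Since $\sum\omega_k^2=\infty$, the iterates eventually come within $1/4$ of $P$. At that moment, fix the other endpoint instead, and repeat. The first coordinate of $x^k$ does not converge. □

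For the classical proximal algorithm, boundedness need not be assumed. The next result weakens, for convex minimization in finite dimension, the absolute summability of errors used in [4].

**Corollary 1.** *Let $f\in\Gamma_0(\mathbb R^d)$ have a minimizer, let $\sum\lambda_k=\infty$, and let*

$$x^k=\operatorname{prox}_{\lambda_kf}(x^{k-1}+e^k).$$

*Suppose that the partial sums of $(e^k)$ are controlled by some $\omega\in\ell^2$. This holds, in particular, if they have finite $p$-variation for some $p\in[1,2)$. Then $(x^k)$ converges to a minimizer of $f$.*

*Proof.* We may assume that $0$ is a minimizer. Fix $T$, and put $R=\max_{1\le k\le T}\|x^k\|$ and $\Omega=\|\omega\|_{\ell^2}$. Rescale by $1/R$ (if $R>0$) and apply Theorem 1 on $\mathbb B$. The run then has a control of norm at most $C_d(R+\Omega)$.

Sum (12) and (13) with $u=0$, and use Lemma 2. This gives

$$R^2\le\|x^1\|^2+C_d\,\Omega(R+\Omega).$$

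So $R$ is bounded independently of $T$, and Theorem 1 applies with $f^k=f$. □

## 4. Exterior Penalties with Nonmonotone Parameters

We use the standard properties of semialgebraic sets and functions [20]: closure under infima, generic smoothness, the dimension formula for fibers, and semialgebraic choice. We also use the following consequence of Puiseux expansion. A bounded semialgebraic function of $r$ is eventually $C^1$, with derivative $O(r^{-1-a})$ at infinity for some $a>0$.

The selection argument in the next proof is of the type used by Daniilidis and Drusvyatskiy [21].

**Proposition 2.** *Let $(r,x)\mapsto F_r(x)$ be semialgebraic on $(0,\infty)\times\mathbb R^d$, with each $F_r$ finite and convex. Let $K$ be a closed ball. There are $a,C>0$ such that, for all sufficiently large $r$ and $r'$,*

$$\nu_K(F_r,F_{r'})\le C\,|r^{-a}-r'^{-a}|. \tag{25}$$

*Proof.* Let $z=(x,y,t)$ range over a bounded open cube containing $K\times K\times[0,\operatorname{diam}K]$. Put

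$$G(r,z)=\inf_A\max\{\operatorname{dist}(x,A),\ t-\operatorname{dist}(y,A)\},$$

where $A$ runs over the nonempty sublevel sets of $F_r$ in $K$. The function $G$ is semialgebraic and bounded, and it is Lipschitz in $z$ uniformly in $r$.

Let $A$ and $B$ be such sublevel sets of $F_r$ and $F_{r'}$, and let $t=\nu(A,B)$. There are $x\in A$ and $y\in B$ with $\operatorname{dist}(x,B)\ge t$ and $\operatorname{dist}(y,A)\ge t$. Thus $G(r,x,y,t)=0$. Every sublevel set of $F_{r'}$ in $K$ either contains $B$ or is contained in $B$, so $G(r',x,y,t)\ge t$. Consequently,

$$\nu_K(F_r,F_{r'})\le\sup_z|G(r,z)-G(r',z)|. \tag{26}$$

The function $G$ is $C^1$ outside a relatively closed, nowhere dense semialgebraic set $E$. For large $r$, the fiber $E_r$ is nowhere dense. Put

$$\beta(r)=\min\Big\{1,\ \sup_{z\notin E_r}|\partial_rG(r,z)|\Big\}.$$

Choose a semialgebraic curve $z(r)\notin E_r$ with $|\partial_rG(r,z(r))|\ge\beta(r)/2$. By the chain rule, for some $a>0$,

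$$\frac{\beta(r)}2\le\Big|\frac d{dr}G(r,z(r))\Big|+C\|z'(r)\|=O(r^{-1-a}).$$

Hence $|\partial_rG|\le Cr^{-1-a}$ off $E$, for large $r$.

At every large $r$, the function $G(\cdot,z)$ is continuous for a dense set of $z$. By the uniform Lipschitz bound, it is continuous there for all $z$. For a dense set of $z$, only finitely many $r$ satisfy $(r,z)\in E$. Integrate the derivative bound for these $z$, extend to all $z$ by continuity, and use (26). □

Fix $q\in\{1,2\}$ in (1), and consider the following assumptions.

**(A′)** The kernel $h$ belongs to $C^2(\mathbb R^d)$, its Hessian is positive definite, and $\operatorname{Im}\nabla h=\mathbb R^d$.

**(B′)** The functions $f_0,\dots,f_\ell$ are finite, convex and semialgebraic, and the solution set of $(P)$ is nonempty and bounded.

> **Algorithm 2.** Choose $x^0\in\mathbb R^d$, positive parameters $r_k\to\infty$, and positive steps with $\sum\lambda_k=\infty$. For $k\ge1$, set
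> $$x^k=\operatorname*{argmin}\{F_{r_k}+\lambda_k^{-1}D_h(\cdot,x^{k-1})\}.$$

Under (A′) the kernel is supercoercive, so the iteration is well defined.

**Theorem 2.** *Assume (A′) and (B′). Suppose that, for every $a>0$, the sequence $(r_k^{-a})$ is controlled by a sequence in $\ell^2$. Then Algorithm 2 converges to a solution of $(P)$.*

*Proof.* Let $f$ equal $f_0$ on the feasible set and $+\infty$ elsewhere, so that $F_r\uparrow f$. Take a solution $x^*$ and a ball $B$ centered at $x^*$ whose interior contains all solutions.

By compactness, $F_r>f_0(x^*)=F_r(x^*)$ on $\partial B$ for large $r$. By convexity, the same inequality holds outside $B$. Thus (12) and (13) show that, for large $k$,

$$x^k\in B\quad\text{or}\quad D_h(x^*,x^k)\le D_h(x^*,x^{k-1}). \tag{27}$$

Under (A′), the sublevel sets of $D_h(x^*,\cdot)=D_{h^*}(\nabla h(\cdot),\nabla h(x^*))$ are bounded. So the iterates lie in a ball $K$.

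By Proposition 2, a tail of the run satisfies (C). Theorem 1 gives $x^k\to\bar x$. For every $r$ we have $\liminf F_{r_k}(x^k)\ge F_r(\bar x)$. Hence part (c) of that theorem applies to $f$. □

For the converse, we construct a family of programs in $\mathbb R^3$. Fix integers $M>m\ge2$. For $s\in[0,1]$, put

$$P_0(s)=(0,0,s),\qquad P_1(s)=(1,s,s),\qquad L_s=[P_0(s),P_1(s)].$$

Let $\mathcal K\subset\mathbb R^3\times\mathbb R$ be the convex hull of all the points $(P_0(s),s^m+s^M)$ and $(P_1(s),s^m)$. Define

$$f_0(x)=-x_3,\qquad f_1(x)=\min\{\beta+\|x-x'\|:(x',\beta)\in\mathcal K\}. \tag{28}$$

The function $f_1$ is finite, convex, semialgebraic and nonnegative, and it vanishes exactly on $L_0$. So (B′) holds, with solution set $L_0$.

**Lemma 5.** *For the program (28) and large $r$, put*

$$t=(mqr)^{-1/(mq-1)},\qquad R=\frac1{mt^{m-1}},\qquad\mu=-t+rt^{mq}.$$

*(a) The unique minimizer of $F_r$ is $P_1(t)$, and the minimum is $\mu$.*

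*(b) On $L_t$ we have $F_r\le\mu+2Rt^M$.*

*(c) If $F_r(x)\le\mu+R\eta$ with $0\le\eta\le1$, then $\operatorname{dist}(x,L_t)\le4\eta^{1/m}$.*

*(d) For all $x$, we have $F_r(x)-\mu\ge R(t/2)^M(1-x_1)$.*

*Proof.* Take $r$ so large that $t\le1$ and $R\ge2$. We have $f_1(P_1(t))\le t^m$, and $f_1\le t^m+t^M$ on $L_t$. Since $R=rqt^{m(q-1)}$, this gives $F_r(P_1(t))\le\mu$ and (b).

Given $x$, take a minimizing pair $(x',\beta)$ in (28). Write it as a finite average over pairs $(i,s)\in\{0,1\}\times[0,1]$:

$$x'=\mathbb E\,P_i(s),\qquad\beta=\mathbb E\,[s^m+(1-i)s^M].$$

We use the two convexity inequalities

$$rf_1(x)^q\ge rt^{mq}+R(f_1(x)-t^m),\qquad s^m-t^m-mt^{m-1}(s-t)\ge|s-t|^m .$$

Since $x_3\le\mathbb Es+\|x-x'\|$, they yield

$$F_r(x)-\mu\ge R\Big(\tfrac12\|x-x'\|+\mathbb E|s-t|^m+\mathbb E[(1-i)s^M]\Big). \tag{29}$$

The right side can vanish only at $x=P_1(t)$, which proves (a). The point $\mathbb EP_i(t)$ lies in $L_t$ and is within $\sqrt2\,\mathbb E|s-t|$ of $x'$, which gives (c). Finally, $|s-t|^m+s^M\ge(t/2)^M$ and $\mathbb E(1-i)=1-x_1'$. So (29) implies (d). □

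**Theorem 3.** *Let $r_k>0$ satisfy $\sum r_k^{-b}<\infty$ for some $b>0$, and fix $q\in\{1,2\}$. The following statements are equivalent.*

*(i) Algorithm 2 converges to a solution in every dimension, for all data satisfying (A′) and (B′), all starting points, and all positive steps with $\sum\lambda_k=\infty$.*

*(ii) The same holds in $\mathbb R^3$, with one constraint and $h=\frac12\|\cdot\|^2$.*

*(iii) For every $a>0$, the sequence $(r_k^{-a})$ has finite 2-variation.*

*Proof.* Clearly (i) implies (ii).

*(iii) implies (i).* Fix $a>0$ and put $s_k=r_k^{-a/2}$. Choose $p\in[1,2)$ with $ap/(2-p)\ge b$. For $k_0<\dots<k_N$, Hölder's inequality gives

$$\sum_n|s_{k_n}^2-s_{k_{n-1}}^2|^p\le\Big(\sum_n|s_{k_n}-s_{k_{n-1}}|^2\Big)^{p/2}\Big(\sum_n(s_{k_n}+s_{k_{n-1}})^{\frac{2p}{2-p}}\Big)^{1-p/2}.$$

Both factors are uniformly bounded. So $(r_k^{-a})$ has finite $p$-variation, and Lemma 1 and Theorem 2 give (i).

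*(ii) implies (iii).* Suppose that $(r_k^{-a})$ has infinite 2-variation. Choose $m\ge2$ with $a(mq-1)\ge1$, and put $t_k=(mqr_k)^{-1/(mq-1)}$.

The number $r_k^{-a}$ is a Lipschitz function of the bounded quantity $t_k$. Hence $(t_k)$ has infinite 2-variation, and so does each of its tails. Choose $M>m$ with $\sum t_k^{M/(2m)}<\infty$, and consider the program (28).

Fix any starting point and a sufficiently long initial part of the run. By (27), the later iterates have a bound independent of the later steps. We claim that there is a summable sequence

$$\delta_k=2^{-k}+Ct_k^{M/(2m)}$$

such that, at each later step, a choice of $\lambda_k>0$ puts $x^k$ within $\delta_k$ of whichever of these three points we prescribe:

$$x^{k-1},\qquad P_1(t_k),\qquad\operatorname{proj}_{L_{t_k}}x^{k-1}. \tag{30}$$

For the first point, take $\lambda_k$ small. For the second, take $\lambda_k\ge1$ large and use Lemma 5(a).

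For the third point, put $x=x^{k-1}$, $L=L_{t_k}$ and $A=\{F_{r_k}\le\mu+2Rt_k^M\}$, with $\mu$ and $R$ as in Lemma 5. That lemma gives

$$L\subset A\subset L+Ct_k^{M/m}\mathbb B.$$

Therefore

$$\|\operatorname{proj}_Ax-\operatorname{proj}_Lx\|^2\le\operatorname{dist}(x,L)^2-\operatorname{dist}(x,A)^2\le Ct_k^{M/m}.$$

If $x\in A$, a small step proves the claim. If $x\notin A$, the projection problem on $A$ has a positive Lagrange multiplier, because the level defining $A$ exceeds $\min F_{r_k}$. Taking this multiplier as $\lambda_k$ gives $x^k=\operatorname{proj}_Ax$. The claim follows.

Put $\phi_k=\arctan t_k$. In any tail, we can find $k_0<\dots<k_N$ for which $\prod_n\cos(\phi_{k_n}-\phi_{k_{n-1}})$ is as small as we wish. Prescribe the third point of (30) at these indices, and the first point at the indices between them.

Now $L_t=[0,(1,t)]\times\{t\}$. So exact successive projections would produce a point whose first two coordinates have norm at most $\sqrt2$ times this product. Projections are nonexpansive, so $x^{k_N}$ is within $\sum_{k\ge k_0}\delta_k$ of that point. We can thus arrange that $x_1^{k_N}<1/4$.

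At the next step prescribe $P_1(t_k)$, which gives $x_1^{k_N+1}>3/4$. Repeating this construction produces a divergent run. Infinitely many of its steps are at least $1$, so $\sum\lambda_k=\infty$ and (ii) fails. □

## 5. Examples

**Example 1.** Let $\beta>0$, $0<\gamma<1$ and

$$r_k=k\,(2+k^{-\beta}\sin k^\gamma).$$

On the range $n\pi\le k^\gamma<(n+1)\pi$, the difference $r_k^{-a}-(2k)^{-a}$ keeps one sign, which alternates with $n$. For large $n$, its largest modulus and its variation on that range are both of order $n^{-(a+\beta)/\gamma}$. So, for $p\ge1$, the sequence $(r_k^{-a})$ has finite $p$-variation exactly when $p(a+\beta)>\gamma$.

Statement (i) of Theorem 3 therefore holds if and only if $\gamma\le2\beta$. Bounded variation for every $a>0$ would require $\gamma\le\beta$.

**Example 2.** The divergent runs of Theorem 3 use specially chosen steps. We show that divergence also occurs with $\lambda_k=1$ and $r_k\in\{k^2,2k^2\}$.

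Take the Euclidean kernel, $q=1$, and the program (28) with $m=7$ and $M=9$. In Lemma 5, $t_k$ is then of order $k^{-1/3}$, and $Rt_k^M=t_k^3/7$. Write $\mu_k=\min F_{r_k}$. Start at a large index $k_0$ from $x^{k_0}=P_1(t_{k_0})$.

Suppose that $\operatorname{dist}(x^{k-1},L_{t_{k-1}})\le t_{k-1}$. Comparing $x^k$ with the projection of $x^{k-1}$ on $L_{t_k}$ gives

$$F_{r_k}(x^k)-\mu_k+\tfrac12\|x^k-x^{k-1}\|^2=O(t_k^2).$$

By Lemma 5(c) and induction, for $k_0$ large and all $k>k_0$,

$$\|x^k-x^{k-1}\|=O(t_k),\qquad\operatorname{dist}(x^k,L_{t_k})=O(t_k^{8/7}). \tag{31}$$

Put $z^k=(x_1^k,x_2^k)$. Inequality (13) at $u=P_0(t_k)$, together with Lemma 5(b) and (31), gives

$$\|z^k\|^2\le\|z^{k-1}\|^2-\|z^k-z^{k-1}\|^2+o(t_k^2). \tag{32}$$

First, let $r_k$ alternate between its two permitted values, so that $|t_k-t_{k-1}|\ge ct_k$. By (31), $x_2^k=t_kx_1^k+o(t_k)$. Hence $\|z^k-z^{k-1}\|\ge ct_k$ for large $k$ whenever $x_1^{k-1}\ge1/4$. Since $\sum t_k^2=\infty$, inequality (32) forces $x_1^k<1/4$ at some later index.

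Next, keep $r_k=k^2$. If this choice is continued forever, the minimizers $u^k=P_1(t_k)$ have finite total length. The iterates are bounded, so summing

$$2\big(F_{r_k}(x^k)-\mu_k\big)\le\|x^{k-1}-u^k\|^2-\|x^k-u^k\|^2$$

shows that $\sum(F_{r_k}(x^k)-\mu_k)<\infty$. By Lemma 5(d), $\sum t_k^3(1-x_1^k)^+<\infty$. Since $\sum t_k^3=\infty$, we have $x_1^k>3/4$ at some later index.

Switching between the two regimes at these indices gives a divergent sequence.

## 6. Conclusion

Under (A) and (B), a bound of the form (10) guarantees convergence of every run exactly when $\omega$ is square summable. This criterion covers several situations.

(i) If $f^k=f$, it allows residuals whose partial sums have finite $p$-variation for some $p<2$, together with tolerances satisfying $\sum\lambda_k\varepsilon_k<\infty$.

(ii) If the $f^k$ are indicator functions, it applies to Bregman projections on moving convex sets, without bounded variation or an interior point.

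(iii) If $f^k=F_{r_k}$ with semialgebraic data, it leads to the characterization of penalty sequences in Theorem 3.

The results have the following limits.

(i) They are finite dimensional, and they do not cover iterates that approach the boundary of the zone.

(ii) Condition (C) does not contain the envelope condition of [3] as a special case. That condition is used with bounded steps, whereas $\nu_K$ is unchanged by rescaling the objectives.

(iii) The necessity in Theorem 3 concerns all nonsummable step sizes and uses programs without a Slater point. A particular program or step rule may tolerate more penalty sequences.

(iv) Theorem 2 needs no growth rate for $r_k$, but we have proved the equivalence in Theorem 3 only when $\sum r_k^{-b}<\infty$ for some $b>0$.
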